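# Causal Networks: Estimation and Solvability by Radicals

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under a directed acyclic graph (DAG), the distribution that best fits a table of counts is a product of conditional frequencies. Other independence models are usually fitted by iteration. This paper proves an Abel–Ruffini theorem that accounts for the difference. A list of conditional independence statements has a maximum likelihood estimate that is unique and expressible by radicals, for all domain sizes, if and only if it defines the same positive distributions as a causal input list. For smooth irreducible models, uniqueness need not be assumed: either the model is that of a DAG, or the Galois groups of its estimators involve arbitrarily large alternating groups. The result extends to Verma constraints, and through them to causal networks with hidden variables.

## INTRODUCTION

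A body of independence knowledge is useful for reasoning if its consequences can be found, and useful for learning if it can be fitted to data. Causal input lists serve both purposes. Their consequences under the semi-graphoid axioms are exactly the d-separations of a DAG $G$ [Verma and Pearl, 1988]. Their maximum likelihood estimate, for a positive table of counts $u$, is

$$\Phi_G(u)(x)=\prod_j u(x_j\mid x_{pa(j)}). \tag{1}$$

DAGs cannot express every pattern of independence, and richer languages have been developed: undirected graphs, chain graphs, mixed graphs, and the constraints left by hidden variables. These have separation criteria of their own, but their general fitting procedures are iterative. The question studied here is whether any model beyond the DAGs can be fitted by a formula.

Earlier work deals mainly with rational formulas. An undirected model has a rational estimator only if it is decomposable [Geiger, Meek and Sturmfels, 2006], and the shape of all rational estimators is known [Huh, 2014], [Duarte, Marigliano and Sturmfels, 2021]. But a formula need not be rational. The model of no three-way interaction in a $2\times2\times2$ table, for example, is fitted by solving a cubic [Bartlett, 1935].

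To exclude radicals one must control a Galois group. This has been done by computation in particular cases, among them the binary four-cycle [Geiger, Meek and Sturmfels, 2006] and small matrices of low rank [Hauenstein, Rodriguez and Sturmfels, 2014]. There is also a theory for polynomial systems with generic coefficients [Esterov, 2019]. Independence models are far from generic, and they are varied enough that even their implication problem is undecidable [Li, 2023].

The main results are Theorem 2, a dichotomy for all smooth models, and Theorem 3, a characterization of causal input lists among all lists. The formulas they exclude may differ from one domain size to another, and may contain case distinctions.

The proof lets one variable take many values. The likelihood then becomes a long sum, with one term for each value, and the terms interact through boundedly many unknowns. If a term has a singularity that moves with these unknowns, several such terms together imitate the general polynomial of any degree. If no singularity moves, for any of the variables, the estimator is a product of powers of marginals. Such a product sums to one only when it has the form (1).

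## LISTS AND THEIR MODELS

Let $N=\{1,\dots,n\}$ be a set of variables with finite domains of sizes $d=(d_1,\dots,d_n)$, each at least two. A *table* $u$ assigns a positive number to each joint value $x$. Its marginals are written $u(x_S)$, its total is $|u|$, and conditionals are ratios of marginals. The tables of total one form the set $\Delta$.

It costs little to treat the constraints of [Verma and Pearl, 1990] together with ordinary independence, in the form given to them by [Richardson, Evans, Robins and Shpitser, 2023]. Begin with a table $Q=q\in\Delta$ and a set $W=\emptyset$ of fixed variables. A *fixing step* chooses a set $P\supseteq W$ and a variable $j\notin P$, divides $Q(x)$ by $Q(x_j\mid x_P)$, and adds $j$ to $W$.

A *statement* consists of a sequence of fixing steps and three disjoint sets $A,C,B$, with $A,B$ nonempty and with $W\subseteq B\cup C$ at the end. It asserts that $\ell(x)=Q(x_A\mid x_{B\cup C})$ does not depend on $x_B$. Equivalently,

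$$\ell(x)-\sum_{x_j}q(x_j)\,\ell(x)=0\qquad(j\in B). \tag{2}$$

With no fixing steps this is the ordinary statement $I(A,C,B)$.

For a finite list $\Sigma$ of statements, the *model* $M=M_d(\Sigma)$ is the set of $q\in\Delta$ that satisfy them. It is closed in $\Delta$, contains every product distribution, and is invariant under relabeling the values of a variable. The model of the causal input list of a DAG $G$ is written $M_d(G)$.

An *estimate* for $u$ is a maximizer of $\langle u,\log q\rangle$ over $q\in M$. One always exists. In $M_d(G)$ it is unique and is given by (1) [Lauritzen, 1996].

At a product distribution $p$, and for nonempty $T\subseteq N$, let $V_T$ be spanned by the functions $\prod_{i\in T}f_i(x_i)$ in which each $f_i$ has mean zero under $p$. The functions of mean zero are the direct sum of the $V_T$. The use of these spaces as tangent directions follows [Evans, 2018].

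**Lemma 1:** There is a family $\mathcal T$ of nonempty sets such that, at every product distribution $p$:

(a) $p(1+\varepsilon f)\in M$ for $T\in\mathcal T$, $f\in V_T$ and small $\varepsilon$;

(b) for $f$ of mean zero, the differentials of the equations (2) all vanish in the direction $pf$ if and only if $f\in\bigoplus_{T\in\mathcal T}V_T$.

**Proof:** Let $q=p(1+\varepsilon f)$ with $f\in V_T$. For $S\supseteq W$, the marginal of $p(x_{N\setminus W})(1+\varepsilon f)$ on $S$ is $p(x_{S\setminus W})(1+\varepsilon f)$ if $T\subseteq S$, and is $p(x_{S\setminus W})$ otherwise. By induction, each $Q$ equals $p(x_{N\setminus W})$ with or without the factor $1+\varepsilon f$.

Likewise $\ell$ equals $p(x_A)$ with or without this factor, and the factor is present only if $T$ meets $A$. The left side of (2) is therefore either identically zero or equal to $\varepsilon p(x_A)f$. Which case occurs depends only on $T$ and the equation.

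Let $\mathcal T$ consist of the sets for which every left side is zero. Then (a) holds, and (b) follows because the sum of the $V_T$ is direct. QED.

Choose scalar equations from (2) whose differentials at $p$ form a basis for the span of all the differentials. Near $p$ they define an analytic manifold $M'\supseteq M$, with the tangent space described in (b).

Call $\Sigma$ *smooth* if, for every $d$, the set $M$ is a differentiable manifold near every product distribution. By (a), this means that $M=M'$ near each $p$.

Let $\Sigma$ be smooth. For $u$ near $p$, all estimates lie near $p$, and the implicit function theorem shows that the likelihood has just one critical point there. Hence the estimate is an analytic algebraic function $\Phi(u)$ on a connected open cone $U_d$ containing the product distributions. Let $\Gamma_d$ be the Galois group of the normal closure of $\mathbb C(u,\Phi(u))$ over $\mathbb C(u)$.

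Fix $k\ge5$. A group *involves* the alternating group $A_k$ if $A_k$ is a quotient of one of its subgroups. Call a holomorphic algebraic germ *$k$-tame* if its Galois group does not involve $A_k$. Two standard facts will be used.

- Tameness is preserved by arithmetic, by radicals, and by solving equations of degree less than $k$. The reason is that $A_k$ is simple, so the groups not involving it are closed under subgroups, quotients and extensions.
- Tameness is preserved by restricting a germ to an affine subspace through its base point. For a hyperplane, extend the order of vanishing along it to a valuation of the normal closure. The restricted germ lies in the residue field, whose Galois group is a quotient of the decomposition group.

Thus, if $\Gamma_d$ involves $A_5$, the estimator is not expressible by radicals on any open subset of $U_d$. Exponentials, logarithms and quadratures do not help either, because an algebraic function representable by them has a solvable group [Khovanskii, 2014].

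## PRODUCTS OF MARGINALS

Formula (1) is a product of powers of marginals, whose exponents are essentially the standard imset of $G$ [Studený, 2005]. The following converse is the step at which a DAG will appear.

**Lemma 2:** Let real numbers $c_S$ be given for the nonempty sets $S\subseteq N$, with $\sum_{S\ni i}c_S=1$ for each $i$. If

$$\sum_x\prod_S u(x_S)^{c_S}=1\qquad\text{for all }u\in\Delta, \tag{3}$$

then the product equals $\Phi_G(u)(x)$ for a DAG $G$ that depends only on $c$.

**Proof:** List the sets with nonzero exponents as $S_1,\dots,S_m$, in order of nonincreasing size. Fix a cell $x^*$. Let $\Omega_j$ be the set of cells that agree with $x^*$ on every $S_l$, $l\le j$, whose exponent is not a positive integer. We claim that for each $j\ge1$ there is a nowhere zero function $a_j$ such that

$$\sum_{x\in\Omega_j}a_j(x)\prod_{l>j}u(x_{S_l})^{c_{S_l}}=0\qquad\text{for all }u\in\Delta. \tag{4}$$

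To obtain (4), start from the identity for $j-1$, or from (3) if $j=1$. Put $S=S_j$ and $c=c_S$. Let $\chi(x_S)=\prod_{i\in S}\chi_i(x_i)$, where each $\chi_i$ is nowhere zero and sums to zero. Adding a multiple of $\chi$ to $u$ changes neither the total nor the marginal on any later set. Grouping the terms by $y=x_S$, we find that

$$\sum_y A_y\,\bigl(u(y)+s\chi(y)\bigr)^c$$

is constant for small $s$, where the $A_y$ do not depend on $s$.

**case-1:** If $c$ is a positive integer, the coefficient of $s^c$ gives (4).

**case-2:** Otherwise no binomial coefficient $\binom cl$ vanishes, so $\sum_yA_yu(y)^c(\chi(y)/u(y))^l=0$ for all $l\ge1$. For a dense set of $u$ the ratios $\chi(y)/u(y)$ are distinct, and the Vandermonde determinant gives $A_y=0$ for every $y$. By continuity this holds for all $u$. The choice $y=x^*_S$ gives (4).

For $j=m$, identity (4) shows that $\Omega_m$ has more than one cell. So some variable $i$ occurs only in sets with positive integer exponents. These exponents sum to one, hence $i$ occurs in a single set $P\cup\{i\}$, with exponent one.

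The product is therefore $u(x_i\mid x_P)$ times a product of marginals on $N\setminus\{i\}$, and the latter satisfies the same hypotheses. By induction it comes from a DAG. Add $i$ to that DAG with parents $P$. QED.

## CRITICAL POINTS OF LONG SUMS

This section contains the Galois argument, which makes no reference to independence.

Let $Z\subseteq\mathbb C^\rho$ be connected and open, with coordinates $z$, and put $\zeta=(e^{z_1},\dots,e^{z_\rho})$. A function of $z$ is called *algebraic* here if it is algebraic in $\zeta$ and in any other arguments it has. A *frame* is a holomorphic map $\xi=(\xi_1,\dots,\xi_r)$ on $Z$ with three properties: $\xi_a=z_a$ for $a\le\rho$, every $e^{\xi_a}$ is algebraic, and some linear combination $t\cdot\xi$ has a nondegenerate critical point.

The next lemma rests on the principle that a degenerate Gauss map forces invariance under a subgroup; see [Weissauer, 2011] for abelian varieties.

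**Lemma 3:** Let $\xi$ be a frame, and let $b$ be holomorphic and algebraic, with $db\ne0$, on a nonempty open subset of $Z$. Then the restriction of some $t\cdot\xi$ to some level set of $b$ has a nondegenerate critical point.

**Proof:** For $\rho=1$ the level sets are points, which count as nondegenerate. Let $\rho>1$ and suppose the claim fails. Work in a polydisc having $b$ as a coordinate, and fix a level set $D$.

The pairs $(z,t)$ such that $z$ is critical for $t\cdot\xi$ on $D$ form a manifold $\Lambda$ of dimension $r$. Its projection to $t$ is locally invertible exactly at nondegenerate critical points, so it has rank less than $r$ everywhere. Near a point of maximal rank it is a submersion onto a manifold $B$, with fibers of positive dimension $r-\dim B$.

On $\Lambda$ we have $t\cdot d\xi=0$, hence $\sum_a dt_a\wedge d\xi_a=0$. It follows that $\xi$ maps the fiber over $t$ into a translate of the annihilator $E_t$ of the tangent space of $B$ at $t$. The dimensions agree, so the image is open in that translate.

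The fiber is defined by algebraic equations. On it, the functions $e^{\xi_a}$ therefore generate a field of transcendence degree at most $\dim E_t$. Exponentials of distinct linear forms are linearly independent, so this degree equals the dimension over $\mathbb Q$ of the span of the coordinate forms restricted to $E_t$. Hence $E_t$ is defined over $\mathbb Q$. Being continuous in $t$, it is locally constant.

Thus some nonzero rational vector $\nu$ is tangent to $\xi(D)$ on an open set, and so everywhere on it. The same $\nu$ serves for uncountably many level sets. By analyticity it is tangent to $\xi(Z)$ everywhere. Translation along $\nu$ then carries critical points of any $t\cdot\xi$ on $Z$ to critical points, so none is isolated. This contradicts the definition of a frame. QED.

In what follows, logarithms and products of vectors are taken coordinatewise.

**Theorem 1:** Let $\xi$ be a frame and $O$ a connected open set in a complex coordinate space. Let $w(v,z)$ be an algebraic vector function with a holomorphic logarithm on $O\times Z$, such that $F=\langle v,\log w\rangle$ satisfies $\nabla_vF=\log w+1$. Consider

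$$J(z)=t\cdot\xi(z)+\sum_{j=1}^{4k+4}\tau_jF(v_j,z). \tag{5}$$

Suppose that $J$ has a nondegenerate critical point for some value of the parameters $(t,\tau,v)$, and that the resulting germ $\zeta(t,\tau,v)$ is $k$-tame. Then $w(v,z)=\alpha(v)\beta(z)$ for some $\alpha$ and $\beta$.

**Proof:** Assume that $w$ does not factor. We find $k$ conjugates of $\zeta$ that are permuted in every possible way.

**step-1: Conjugates.** There is a nonzero polynomial $\Theta(v,\zeta)$ such that $w$ continues analytically, with nonzero coordinates, along every path on which $\Theta\ne0$.

The critical equations of (5) give $t_1,\dots,t_\rho$ explicitly in terms of $z$ and the remaining parameters. Substituting these expressions into a polynomial relation satisfied by the germ $\zeta(t,\tau,v)$ yields an identity. The identity persists when we move $z$ in $Z$, move the remaining weights freely, and continue each $F(v_j,z)$ separately in $v_j$. So every nondegenerate critical point of (5), formed with any such branches of $F$, defines a conjugate of the given germ.

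**step-2: A moving singularity.** Since $w$ does not factor, some derivative $\partial\log w(y)/\partial v(y')$ depends on $z$. Restrict $v$ to a generic line parallel to the $y'$ axis, with parameter $s$ and with $s=0$ in $O$. Write $f(s,z)$ for $w(y)$ on this line. Then $\partial_s\log f$ depends on $z$.

Choose a small polydisc $Z_0\subseteq Z$ on which $z\mapsto\zeta$ is injective, and over which the zeros of $\Theta$ on the line are disjoint holomorphic graphs $s=b(z)$ avoiding $s=0$. Near such a graph, each branch of $f$ obtained by continuation in $s$ has a Puiseux form

$$f=\sigma^h f_0(\sigma,z),\qquad \sigma=(s-b(z))^{1/m}.$$

Here $f_0$ is holomorphic and nonzero, and $m$ is the period of the branch around the graph. Call the branch *singular* there if $h\ne0$ or $m>1$.

Some branch is singular on a graph with $b$ nonconstant. Otherwise $f$ would be holomorphic and nowhere zero on a finite unramified covering of $(\mathbb C\setminus B)\times Z_0$, for a finite set $B$. This covering is a product $R\times Z_0$, with $R$ a connected punctured compact Riemann surface. The orders of $f(\cdot,z)$ at the punctures are winding numbers, so they do not depend on $z$. The ratio $f(\cdot,z)/f(\cdot,z^0)$ then has no zeros or poles on the compact surface and is constant. This makes $\partial_s\log f$ independent of $z$, a contradiction. (The argument is a form of the lemma on units in [Rosenlicht, 1961].)

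Take such a branch. If $h\neq0$, put $H=\log f$ and $\gamma=-1$. If $h=0$, let $H$ be the difference between $\log f$ and its continuation once around the graph. The leading term of this difference has order $\sigma^j$ with $j$ not divisible by $m$, and we put $\gamma=j/m-1$. In both cases $\gamma$ is not a nonnegative integer.

On a smaller open set we may use coordinates $(b,z')$ in place of $z$. As $s-b\to0$, we then have, locally uniformly,

$$\partial_bH=(s-b)^\gamma\bigl(C(z)+o(1)\bigr),\qquad \partial_{z'}H=o\bigl(|s-b|^\gamma\bigr), \tag{6}$$

with $C$ nowhere zero.

The function $\log f+1$ is a partial derivative of $F$ in $v$, and so is a limit of difference quotients. Hence, away from the graphs and up to a constant, each $H(s,\cdot)$ is a locally uniform limit of linear combinations of at most four branches $F(v,\cdot)$.

**step-3: Rescaling.** By Lemma 3 there are a combination $J_0=t\cdot\xi$ and a point $(b_*,z'_*)$ such that $z'_*$ is a nondegenerate critical point of $J_0(b_*,\cdot)$. For small $\varepsilon>0$ consider

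$$J_0(z)+\varepsilon^{-\gamma}\sum_{j=2}^{k+2}\lambda_jH(b_*+j\varepsilon,\,z). \tag{7}$$

Put $b=b_*+\varepsilon\theta$ with $|\theta|<1$. By (6), as $\varepsilon\to0$ the critical equations of (7) converge, locally uniformly in $(\lambda,\theta,z')$, to

$$\partial_{z'}J_0(b_*,z')=0,\qquad \partial_bJ_0(b_*,z')+C(b_*,z')\sum_j\lambda_j(j-\theta)^\gamma=0 .$$

At $z'=z'_*$ the first equation holds. Write the second as $g_\lambda(\theta)=0$. The Jacobian is block triangular, so each simple zero of $g_\lambda$ gives a nondegenerate solution.

**step-4: Permutations.** The derivatives of orders $0,\dots,k$ of the $k+1$ functions $(j-\theta)^\gamma$ at $\theta=0$ form a Vandermonde matrix, up to nonzero factors. The Taylor polynomial of degree $k$ of $g_\lambda$ can therefore be prescribed.

Given a monic polynomial $P$ of degree $k$, prescribe it to be $\delta^kP(\theta/\delta)$. As $\delta\to0$, the vector $\lambda$ stays bounded. Hence $\delta^{-k}g_\lambda(\delta y)\to P(y)$, locally uniformly in $y$ and $P$.

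For each permutation of the roots of $y^k-1$, choose a loop of monic polynomials with distinct roots that realizes it. Along these finitely many loops, nondegenerate solutions persist under small holomorphic perturbations. Take $\delta$ small, then $\varepsilon$ small, and then replace each $H$ in (7) by sufficiently accurate difference quotients.

The result has the form (5). It has $k$ nondegenerate critical points with distinct values of $\zeta$, and loops in the weights permute them in every way. By step-1 they are conjugates of the given germ. The loops may be moved slightly to avoid the discriminant, so a subgroup of the Galois group maps onto the symmetric group $S_k$. This contradicts tameness. QED.

## SMOOTH LISTS

Let $\Sigma$ be smooth. It is convenient to use the fitted counts $\Psi(u)=|u|\Phi(u)$. Since $\Phi(u)$ is a critical point of the likelihood, the function $L(u)=\langle u,\log\Psi(u)\rangle-|u|$ has gradient $\log\Psi$. Its Hessian

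$$K(x,x')=\frac{\partial\log\Psi(x)}{\partial u(x')}$$

is symmetric, and is homogeneous of degree $-1$ in $u$.

Fix a variable $i$ and the sizes of the other variables, and let $Y$ be the set of their joint values. A table is a collection of *rows* $u_a\in\mathbb R^Y$, one for each value $a$ of $i$. Write

$$u_a=t_av_a,\qquad \Psi(u)_a=t_aw_a ,$$

with weights $t_a>0$ and with each $v_a$ near the all-ones vector. Such tables are near multiples of product distributions. The next lemma limits how much the rows can influence one another.

**Lemma 4:** (a) Suppose that row $a$ is *split*, that is, replaced by several rows with the same $v_a$ and with weights summing to $t_a$. Then each new row has the same $w_a$, and the other vectors $w$ are unchanged.

(b) For fixed $v$, the rank of the map $t\mapsto(w_a)_a$ has a bound independent of the number of rows.

**Proof:** Follow the computation of the left side of (2), and record as a new unknown every quantity obtained by summing over $x_i$. Record $|q|$ as well. These unknowns form a vector $\eta$, whose length does not depend on the number of rows. Each other quantity in row $a$ is a rational function of $q_a$ and of earlier entries of $\eta$, homogeneous of degree zero or one in $q_a$.

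Only quantities of degree one are summed over $x_i$. Indeed, $Q$ has degree one until $i$ is fixed, and is not summed over $x_i$ afterwards. Also, $\ell$ has degree zero when $i\in B$.

Multiply the equations of degree zero, including $|q|=1$, by $|q_a|$. The model is then given by

$$E(q_a,\eta)=0\ \text{ for all }a,\qquad \eta=\sum_ag(q_a,\eta).$$

Here $E$ and $g$ have degree one in $q_a$, and they do not depend on the number of rows. The second system is triangular and determines $\eta$.

Near a product distribution the differentials of these equations cut out the tangent space of $M$. So $q$ is critical for $u$ if and only if there are multipliers $\lambda,\mu_a$ with

$$u_a/q_a+\lambda\,\partial_1g(q_a,\eta)+\mu_a\,\partial_1E(q_a,\eta)=0,\qquad E(q_a,\eta)=0, \tag{8.a}$$

$$\sum_ag(q_a,\eta)=\eta,\qquad \sum_a\bigl[\lambda\,\partial_2g(q_a,\eta)+\mu_a\,\partial_2E(q_a,\eta)\bigr]=\lambda . \tag{8.b}$$

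Multiplying both $u_a$ and $q_a$ by $s_a>0$ preserves (8.a), and multiplies the terms for $a$ in (8.b) by $s_a$. Splitting therefore preserves all the equations. Local uniqueness of the critical point gives (a).

A rescaling with $s$ near the all-ones vector preserves (8.b) and $|u|$ as soon as $s$ satisfies $2\dim\eta+1$ affine conditions. It then leaves every $w_a$ unchanged, which gives (b). QED.

By (a), the estimator for size $d$ is obtained by restriction from the estimator in which any one $d_i$ is larger. Consequently, if $\Gamma_d$ involves $A_k$, so does $\Gamma_{d'}$ for all $d'\ge d$.

**Lemma 5:** Suppose that $\Phi$ is $k$-tame for every number of rows. Then, when there are at least three rows, $K((a,y),(a',y'))$ is the same for all pairs $a\ne a'$.

**Proof:** Put $F_a=\langle v_a,\log w_a\rangle$ and $\mathcal L=\sum_at_aF_a$. From $\nabla L=\log\Psi$ we get

$$\frac{\partial\mathcal L}{\partial t_a}=F_a,\qquad \nabla_{v_a}\mathcal L=t_a(\log w_a+1). \tag{9}$$

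Let $\rho$ be the largest rank of $t\mapsto w$, over all numbers of rows. It is finite by Lemma 4(b). The rank of $t\mapsto F$ is at most $\rho$, and we first show that it attains $\rho$.

If $v_a=v_{a'}$, then $F_a=F_{a'}$, and $w$ depends on $t_a,t_{a'}$ only through their sum. At such a point, (9) gives

$$\nabla_{v_a}(F_a-F_{a'})=(\partial_{t_a}-\partial_{t_{a'}})\bigl[t_a(\log w_a+1)\bigr]=\log w_a+1 .$$

Take a table at which $t\mapsto w$ has rank $\rho$. By analyticity its $v_a$ may be as close to the all-ones vector as we wish. Split each row $a$ into equal parts labeled $(a,0)$ and $(a,y)$, $y\in Y$, and add $\varepsilon$ to coordinate $y$ of $v_{(a,y)}$. As analytic functions of the original weights,

$$\varepsilon^{-1}\bigl(F_{(a,y)}-F_{(a,0)}\bigr)\longrightarrow\log w_a(y)+1 .$$

So $t\mapsto F$ has rank $\rho$ for small $\varepsilon\neq0$.

Now choose a base table, with $r$ rows and rational vectors $v_a$ close to the all-ones vector, at which $t\mapsto F$ has rank $\rho$. Its Jacobian is symmetric, so we may assume that the leading $\rho\times\rho$ block is invertible. Also $\rho<r$, because $F$ has degree zero in $t$. Split off $4k+4$ further rows from row $r$, and call them *free*. Let all weights and the free vectors $v$ vary, keeping $v_1,\dots,v_r$ fixed.

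Replace $t_1,\dots,t_\rho$ by the local coordinates $z_a=F_a$, $a\le\rho$. Since $t\mapsto w$ also has rank $\rho$, all the $w_a$ and $F_a$ are now independent of the remaining weights. By (9), the function $G=\sum_{a>\rho}t_aF_a=\mathcal L-\sum_{a\le\rho}t_az_a$ satisfies

$$\frac{\partial G}{\partial z_a}=-t_a\ \ (a\le\rho),\qquad \nabla_{v_a}G=t_a(\log w_a+1)\ \ (a\text{ free}). \tag{10}$$

Compare coefficients of the remaining weights in the second identity. For a base row, $F_a$ is a function $\xi_a(z)$ of $z$ alone. For a free row, $F_a$ and $w_a$ depend only on $v_a$ and $z$. By Lemma 4(a) they are given by the same functions $F(v,z)$ and $w(v,z)$ for all free rows, and $\nabla_vF=\log w+1$.

The first identity in (10) says that $z$ is a critical point of (5), where the $\tau_j$ are the free weights. It is nondegenerate because the change of coordinates is invertible. At the split base table each free term equals $\xi_r$, so a combination of the $\xi_a$ alone has a nondegenerate critical point.

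For each base row, $e^{F_a}$ is a product of rational powers of the coordinates of $w_a$. Hence $\zeta$ is an algebraic and $k$-tame function of the parameters, and $w$ and the $e^{\xi_a}$ are algebraic in the sense of the previous section. Theorem 1 applies and gives $w=\alpha(v)\beta(z)$. For $\rho=0$ this holds trivially.

Thus, for three distinct free rows $a,a',a''$, the ratio $w_a/w_{a'}$ does not depend on $v_{a''}$. This says that

$$K((a,y),(a'',y'))=K((a',y),(a'',y')).$$

The argument applies to all nearby rational choices of the base vectors. By analyticity the identity holds on $U_d$, and by relabeling it holds for any three distinct rows. Together with the symmetry of $K$, this proves the claim for $r+4k+4$ rows.

The base may be split to make $r$ arbitrarily large, and Lemma 4(a) passes the claim down to fewer rows. QED.

**Theorem 2:** If $\Sigma$ is a smooth list, exactly one of the following holds.

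(i) There is a DAG $G$ such that, for every $d$, $\Phi=\Phi_G$ on $U_d$, and $M_d(\Sigma)$ coincides with $M_d(G)$ near the product distributions.

(ii) For every $k\ge5$, the group $\Gamma_d$ involves $A_k$ whenever all $d_i$ are sufficiently large.

**Proof:** In case (i) every $\Gamma_d$ is trivial, so the cases exclude each other. Suppose that (ii) fails. By the remark after Lemma 4, there is a $k$ such that $\Phi$ is $k$-tame for every $d$. Take $d$ with all $d_i\ge3$, and work on a convex cone around the uniform table. Lemma 5 applies to every variable.

Fix $i$, and write $K_0(y,y')$ for the common value in Lemma 5. Given rows $a$ and $a''$, possibly equal, choose a row $a'$ different from both. Differentiating $L$ in the cells $(a,y)$, $(a',y')$ and $(a'',y'')$ gives

$$\partial_{(a'',y'')}K_0(y,y')=\partial_{(a,y)}K_0(y',y''). \tag{11}$$

The right side does not involve $a''$. Hence $K_0$ depends only on the sum of the rows. For $a''\ne a$ the right side also equals $\partial_{(a'',y'')}K((a,y),(a,y'))$. Hence $K((a,y),(a,y'))-K_0(y,y')$ depends only on row $a$.

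Now use all the variables. The entry $K(x,x')$ is determined by the set $S$ on which $x$ and $x'$ agree and by the value $x_S$. Denote it by $K[x_S]$, and put

$$\kappa[x_S]=\sum_{R\subseteq S}(-1)^{|S\setminus R|}K[x_R].$$

For $i\notin S$, every term depends only on the table summed over $i$. For $i\in S$, the terms pair into differences that depend only on the row $x_i$. So $\kappa[x_S]$ is a function of the single number $u(x_S)$.

By homogeneity it equals $c_S/u(x_S)$, and by relabeling the constant depends only on $S$. Möbius inversion and integration now give

$$\Phi(u)(x)=\lambda_x\prod_{S\ne\emptyset}u(x_S)^{c_S}\qquad(u\in\Delta\cap U_d).$$

Since $\Phi$ fixes product distributions, $\lambda_x=1$ and $\sum_{S\ni i}c_S=1$. The product sums to one on an open subset of $\Delta$, hence on all of $\Delta$. Lemma 2 gives $\Phi=\Phi_G$.

By Lemma 4(a), the exponents are the same for all such $d$, and the formula also holds when some $d_i=2$. Finally, near a product distribution each model is the set of fixed points of its estimator. QED.

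The standard graphical models are manifolds with rational parametrizations, so their Zariski closures are irreducible. For such models the dichotomy is global.

**Corollary 1:** Suppose that every $M_d(\Sigma)$ is a smooth manifold with irreducible Zariski closure. Then either $M_d(\Sigma)=M_d(G)$ for one DAG $G$ and all $d$, or alternative (ii) holds. In the latter case, for all large $d$, every point of the model has a neighborhood on no open part of which the estimate is expressible by radicals.

**Proof:** In case (i) the two models share a relatively open set, so they have the same Zariski closure. Each is defined in $\Delta$ by rational equations, so they are equal.

For case (ii), consider the pairs $(q,u)$ in which $q$ is a nonsingular point of the closure, with nonzero coordinates, and is critical for $u$. They form a vector bundle over an irreducible variety. The graph of the estimator near any point of the model is Zariski dense in this bundle. All these local estimators therefore have the group $\Gamma_d$. QED.

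Corollary 1 covers all undirected graphs, all chain graphs under the Lauritzen–Wermuth–Frydenberg or the multivariate regression interpretation [Drton, 2009], and all acyclic directed mixed graphs [Evans and Richardson, 2014].

## HIDDEN VARIABLES

Consider a causal network on the observed variables $N$ and some hidden variables with unrestricted domains. Three published results describe its positive observed distributions.

First, they satisfy a finite list $\Sigma$ of statements, the *nested Markov property* [Richardson, Evans, Robins and Shpitser, 2023]. The fixing steps of that property condition on a Markov blanket. Within the model, adding the variables already fixed does not change these conditionals, so the statements have the form used here.

Second, $M_d(\Sigma)$ is a smooth manifold, parametrized by a polynomial map on an open set [Evans and Richardson, 2019].

Third, the observed distributions have the same dimension as $M_d(\Sigma)$, and so fill a nonempty relatively open subset of it [Evans, 2018].

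**Corollary 2:** For every such network, one of the following holds.

(i) There is a DAG $G$ on the observed variables such that, for all $d$, the positive observed distributions form a full-dimensional subset of $M_d(G)$.

(ii) For every $k\ge5$ and all sufficiently large $d$, there is an open set of tables on which the maximum likelihood observed distribution is an algebraic function whose Galois group involves $A_k$.

**Proof:** Apply Corollary 1 to the nested Markov property. Near a relatively interior point of the set of observed distributions, the estimate under the network equals the estimate in $M_d(\Sigma)$. QED.

In particular, if the equality constraints of a network are not those of a DAG on its observed variables, then on large domains the network cannot be fitted by radicals.

## ARBITRARY LISTS

An arbitrary list may define a model with singularities and many components. The only assumption needed to handle it is that the estimate is well defined. The next lemma is a likelihood version of the ray property behind the Bunt–Motzkin theorem on unique nearest points; compare [Bauschke, Wang, Ye and Yuan, 2009].

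**Lemma 6:** Suppose that every $u\in\Delta$ has a unique estimate $\Phi(u)$ in $M$. Then $\Phi$ is continuous. Moreover, if $\Phi(u)=q$, $\theta\ge0$ and $u'=q+\theta(u-q)\in\Delta$, then $\Phi(u')=q$.

**Proof:** The estimates for a compact set of tables lie in a compact subset of $M$, so uniqueness gives continuity. For $\theta\le1$, the log-likelihood of $u'$ is a convex combination of those of $u$ and $q$, and both are maximized at $q$.

For $\theta>1$, put $\psi_\theta(u)=\Phi(u)+\theta(u-\Phi(u))$, and let $\Omega=\{u\in\Delta:\psi_\theta(u)\in\Delta\}$. By the first part, $\psi_{1/\theta}$ preserves $\Phi$ and is a continuous injection of $\Delta$ into $\Omega$. Its image is

$$\{u\in\Omega:\Phi(\psi_\theta(u))=\Phi(u)\}.$$

This set is closed in $\Omega$, and it is open by invariance of domain. It contains $M$, and every $u\in\Omega$ is joined to $\Phi(u)\in M$ by a segment in $\Omega$. So it is all of $\Omega$. QED.

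**Theorem 3:** For any finite list $\Sigma$ of statements, the following are equivalent.

(a) There is a DAG $G$ with $M_d(\Sigma)=M_d(G)$ for all $d$.

(b) For every $d$, each table has a unique estimate, and on a dense open set of tables this estimate is locally expressible by radicals.

The equivalence remains true if (b) also allows roots of polynomial equations whose degrees are bounded independently of $d$.

**Proof:** Formula (1) shows that (a) implies (b). Assume (b), in either form.

We first show that $\Sigma$ is smooth. Let $p$ be a product distribution, and let $M'\supseteq M$ be the manifold defined after Lemma 1. If $M\ne M'$ in every neighborhood of $p$, choose $u_j\in M'\setminus M$ tending to $p$. The estimates $q_j=\Phi(u_j)$ also tend to $p$ within $M'$. After passing to a subsequence, the unit vectors $\nu_j$ along $u_j-q_j$ converge to a unit vector $\nu$ tangent to $M'$ at $p$.

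For a fixed small $\delta>0$, Lemma 6 gives $\Phi(q_j+\delta\nu_j)=q_j$. Hence $\Phi(p+\delta\nu)=p$. Differentiating the likelihood along the lines of Lemma 1(a) gives $\langle\nu,f\rangle=0$ for all $f\in\bigoplus_{T\in\mathcal T}V_T$. By Lemma 1(b) we may take $f=\nu/p$, which forces $\nu=0$. This is a contradiction, so $\Sigma$ is smooth.

For some $k$, all the estimators are $k$-tame. Theorem 2 therefore provides a DAG $G$ whose model coincides with $M$ near the product distributions. The manifold $M_d(G)$ is connected and analytic, so it satisfies (2) everywhere.

At $p$, the Jacobian of (2) has rank equal to the codimension of $M_d(G)$. The same holds at every $q\in M_d(G)$ outside a proper analytic subset. Near each such $q$, the model $M$ lies in a manifold of the same dimension as $M_d(G)$, and hence equ als $M_d(G)$.

For a dense set of $u\in\Delta$, the point $q=\Phi_G(u)$ is of this kind. For small $\delta>0$, the estimate in $M$ of $q+\delta(u-q)$ is close to $q$. It therefore lies in $M_d(G)$, and so equals $q$. Lemma 6 gives $\Phi(u)=q$. By continuity $\Phi=\Phi_G$ on $\Delta$, and their images, the two models, are equal. QED.

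This also gives a statistical answer to the question of when a perfect map exists.

**Corollary 3:** A positive discrete distribution has a DAG as a perfect map if and only if the list of all its ordinary conditional independencies satisfies condition (b) of Theorem 3.

**Proof:** If $G$ is a perfect map, the list defines $M_d(G)$, by the soundness of d-separation [Verma and Pearl, 1988].

Conversely, suppose that the list defines $M_d(G)$. The given distribution lies in this model, so by soundness it satisfies every d-separation of $G$. Each of its independencies holds throughout $M_d(G)$, and only d-separations do so [Meek, 1995]. QED.

## CONCLUSIONS

Among smooth irreducible models defined by ordinary or Verma independencies, there is no middle ground between DAGs and unsolvability. Either a product of conditional frequencies fits the model for all domain sizes, or fitting it requires equations of unbounded degree. For arbitrary lists, DAGs are the only ones with a unique estimate in radicals for all sizes. The limited expressiveness of causal networks is thus the exact price of fitting by formula.

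These results concern positive distributions and exact estimation. They place no limit on numerical approximation, and they give no explicit size at which unsolvability begins. Three cases remain open: lists that are singular at a product distribution when ties between estimates are allowed, hidden variables with prescribed domains, and estimation on the boundaries created by inequality constraints.
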